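# OPTIMAL ERROR EXPONENTS FOR OFFLINE CLUSTERING OF ARMA PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study offline clustering of ARMA processes by their forecasting functions. The coefficients and orders are unknown, no bound on the orders is given, and each series has its own unknown innovation density, with no moment condition. We determine all error exponents that can be guaranteed, for arbitrarily dependent series and for independent series, and we attain them with a rank-based algorithm. When the number of clusters is known, the minimax exponent under arbitrary dependence is found in closed form. When it is unknown, the algorithm is strongly consistent, and the number of series may grow exponentially up to a sharp threshold.

**MSC2020 numbers:** 62M10; 62H30; 60F10.

**Keywords:** consistent clustering; ARMA processes; error exponents; rank statistics.

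## 1. Introduction

Clustering of time series asks which of $N$ observed sequences share a generating mechanism. For ARMA processes it is natural to group the series that have the same forecasting function, that is, the same AR($\infty$) filter $\pi$ [2]. Such series need not have the same distribution, since their innovations may differ. The basic question is how fast the probability of a wrong partition can decrease with the length $n$ of the series.

Adamyan [1, Theorem 3.2] proved that this probability tends to zero for an algorithm based on penalized quasi-likelihood. The innovations there are Gaussian, the number of clusters $\kappa$ and the maximal orders are known, and no rate is obtained. Strongly consistent algorithms are known for clustering by process distribution [3] and by covariance structure [4]. For Gaussian processes with separated spectra, [5] gives the error bound $6N/n^2$. Exponential bounds for i.i.d. sequences are proved in [6]. In [7], Chernoff information is shown to govern the misclustering rate in several mixture models. None of these works determines the best rate for unknown ARMA models.

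In this paper we characterize the attainable error exponents as functions of the unknown filters (Theorem 3.1). For known $\kappa$ and arbitrary dependence between the series, the error probability is at most $e^{-n\Delta+o(n)}$, where
$$\Delta=\min_{\pi_i\ne\pi_j}\ \max_{0\le\lambda\le1}\ \frac12\int\log\big(\lambda|\pi_i|+(1-\lambda)|\pi_j|\big)>0 .$$
Here and below, an integral without a differential is the mean over the unit circle. The bound needs no knowledge of the orders and holds for all innovation densities. It is minimax optimal even for standard Gaussian innovations (Theorem 3.2).

Squaring the two moduli in this formula gives a larger constant $\Gamma$. It is the limiting optimal exponent for independent series in large clusters (Corollary 3.1). Moreover, $\log N=n\Gamma$ is the threshold for consistent clustering, even when $\kappa$ is unknown (Theorem 3.3). These results concern statistical limits: the algorithm is an exhaustive search, and the $o(n)$ terms depend on the filters and the densities.

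Several ideas come from earlier work. Testing by divergence balls is due to Hoeffding [8], and parameter-dependent target exponents appear in [9]. Judging a filter by the entropy of its output goes back to minimum entropy deconvolution [10]. That rank methods lose nothing against Gaussian methods is the Chernoff–Savage phenomenon, proved for local ARMA alternatives by Hallin [11]. Our main analytic tool is the Brascamp–Lieb inequality [12], whose entropic form is developed in [13].

## 2. Problem setup

Call a real polynomial *stable* if it equals $1$ at $0$ and has no zeros in $|z|\le1$. Let $\mathcal L$ be the multiplicative group of *filters* $\pi=\phi/\theta$ with $\phi,\theta$ stable. These are the AR($\infty$) filters of causal invertible ARMA models. On the unit circle put $h_\pi=\log|\pi|^2$. Then $\int h_\pi=0$, and $h_\pi$ determines $\pi$.

Let $\Theta_k$ be the set of pairs of stable polynomials of degree at most $k$ without zeros in $|z|<1+1/k$. Let $\mathcal L_k$ be the set of their ratios. Both sets are compact for uniform convergence on the closed disc, and $\mathcal L_k$ increases to $\mathcal L$.

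The dataset is $\mathcal D=\{\mathbf x_i\}_{i=1}^N$. We cut all series to the shortest length $n$ and assume
$$\phi_i(B)x_{i,t}=\theta_i(B)\epsilon_{i,t},\qquad \max(\deg\phi_i,\deg\theta_i)<t\le n. \tag{2.1}$$
Here $B$ is the lag operator, $\phi_i,\theta_i$ are coprime and stable, and $\epsilon_{i,1},\dots,\epsilon_{i,n}$ are i.i.d. with a density $g_i$. The initial values are arbitrary, so stationary solutions are included.

**Definition 2.1** (Ground truth). *The configuration of the dataset is $\boldsymbol\pi=(\pi_1,\dots,\pi_N)$, where $\pi_i=\phi_i/\theta_i$. The partition $\mathcal G(\boldsymbol\pi)$ places $i$ and $j$ in the same cluster if and only if $\pi_i=\pi_j$.*

We treat two settings together, each with its own norm on $\mathbb R^N$.

- **(D)** The joint law of the series is arbitrary, and $\|r\|=\max_i|r_i|$.
- **(I)** The pairs $(\mathbf x_i,\epsilon_i)$ are independent, and $\|r\|=\sum_i|r_i|$.

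For a clustering function $f$, let $P_n(f;\boldsymbol\pi,\mathbf g)$ be the supremum of $P(f(\mathcal D)\ne\mathcal G(\boldsymbol\pi))$ over the laws allowed by (2.1) and the setting. Let $P_n^G(f;\boldsymbol\pi,\boldsymbol\sigma)$ be the same supremum when each series is a stationary centred Gaussian ARMA process with innovation variance $\sigma_i^2$. The number $N$ is fixed until Section 3.3.

**Definition 2.2** (Attained exponent). *Let $E:\mathcal L^N\to[0,\infty]$. We say that $f$ attains $E$ if*
$$\liminf_{n\to\infty}-\tfrac1n\log P_n(f;\boldsymbol\pi,\mathbf g)\ge E(\boldsymbol\pi)\quad\text{for all }\boldsymbol\pi\text{ and }\mathbf g .$$
*It attains $E$ in the Gaussian case if this holds for $P_n^G$, for all $\boldsymbol\pi$ and $\boldsymbol\sigma$.*

Prior knowledge, such as the value of $\kappa$, is expressed by setting $E=0$ on the excluded configurations. By the Borel–Cantelli lemma, summable error probabilities give *strong consistency*: almost surely the output is correct for all large $n$.

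We compare filters by the Itakura distortion [14]
$$D(\rho,\pi)=\frac12\log\int|\pi/\rho|^2\ \ge0 .$$
For configurations, $D(\boldsymbol\rho,\boldsymbol\pi)$ is the vector with entries $D(\rho_i,\pi_i)$. For a continuous function $h$ with $\int h=0$, put
$$C(h)=\frac12\max_{0\le\lambda\le1}\int\log(1-\lambda+\lambda e^{h}).$$
This is the Gaussian Chernoff information rate. The functional $C$ is convex and even, $C(0)=0$, and
$$|C(h)-C(h')|\le\frac12\int|h-h'|,\qquad C(h)\ge\frac12\log\cosh\Big(\frac12\int|h|\Big). \tag{2.2}$$
The last bound follows by taking $\lambda=1/2$ and applying Jensen's inequality. Writing $h_i=h_{\pi_i}$, define
$$\Gamma(\boldsymbol\pi)=\min_{\pi_i\ne\pi_j}C(h_i-h_j),\qquad \Delta(\boldsymbol\pi)=\min_{\pi_i\ne\pi_j}C\Big(\frac{h_i-h_j}2\Big),$$
with $\min\emptyset=\infty$. These are the constants of the Introduction, and $0<\Delta\le\Gamma/2$.

**Lemma 2.1.** *For $\pi,\pi'\in\mathcal L$ put $w_\lambda=\lambda|\pi|^2+(1-\lambda)|\pi'|^2$ and $J(\lambda)=\int\log w_\lambda$. For all $\rho\in\mathcal L$ and $\lambda\in[0,1]$,*
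$$\lambda e^{2D(\rho,\pi)}+(1-\lambda)e^{2D(\rho,\pi')}\ge e^{J(\lambda)}. \tag{2.3}$$
*Hence $\max\{D(\rho,\pi),D(\rho,\pi')\}\ge C(h_\pi-h_{\pi'})$. For some $\rho\in\mathcal L$, both distortions equal $C(h_\pi-h_{\pi'})$.*

*Proof.* The left side of (2.3) is $\int w_\lambda/|\rho|^2$, so (2.3) is Jensen's inequality. The second claim follows because $\max J=2C(h_\pi-h_{\pi'})$.

By the Fejér–Riesz theorem, $w_\lambda=e^{J(\lambda)}|\rho_\lambda|^2$ for some $\rho_\lambda\in\mathcal L$. Thus
$$e^{2D(\rho_\lambda,\pi)}=e^{J(\lambda)}\int\frac{|\pi|^2}{w_\lambda},\qquad e^{2D(\rho_\lambda,\pi')}=e^{J(\lambda)}\int\frac{|\pi'|^2}{w_\lambda}. \tag{2.4}$$
If $\pi\neq\pi'$, then $J$ has an interior maximum, since $J(0)=J(1)=0<J(1/2)$. There $J'=0$, so the two integrals in (2.4) are equal. Their average with weights $\lambda,1-\lambda$ is $1$, so both equal $1$. If $\pi=\pi'$, take $\rho=\pi$. ∎

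## 3. Main results

### 3.1. A rank score for ARMA residuals

Write $K(\cdot\|\cdot)$ for relative entropy. For a strictly stationary process $Y=(Y_t)_{t\in\mathbb Z}$ and a probability measure $\mu$, let
$$H(Y|\mu)=\lim_{L\to\infty}\tfrac1L K\big(\mathrm{law}(Y_1,\dots,Y_L)\,\|\,\mu^{\otimes L}\big).$$
The *empirical process* of a finite sequence is its periodic extension under a uniform random shift. We identify it with its law, which is stationary. We use the following known results.

**(F1)** [15, Chapter 6]. If $\nu$ is the conditional law of $(Y_1,\dots,Y_L)$ given $(Y_t)_{t\le0}$, then $\mathbb E K(\nu\|\mu^{\otimes L})=L\,H(Y|\mu)$. The general case follows from $L=1$ by the chain rule.

**(F2)** (Donsker–Varadhan; see [15, Chapter 6].) Let $\mu$ be a law on a Euclidean space. The sets $\{H(\cdot|\mu)\le u\}$ are weakly compact. For every weakly closed set $F$ of stationary laws, the empirical process $Y^n$ of $n$ i.i.d. variables with law $\mu$ satisfies $\limsup\frac1n\log P(Y^n\in F)\le-\inf_FH(\cdot|\mu)$.

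**(F3)** (Brascamp–Lieb [12].) Let finitely many nonzero vectors $v_j$ span $\mathbb R^L$, and let $s_j\in(0,1)$ have sum $L$. The supremum of $\int\prod_jg_j(\langle v_j,x\rangle)^{s_j}dx$ over probability densities $g_j$ equals the supremum over centred Gaussian densities.

For $n\ge3$, let $m=m_n$ be the largest integer with $m^m\le\log n$. Let $e\in\mathbb R^n$ have distinct entries. A partition of $\mathbb R$ into at most $m$ intervals turns $e$ into a word of interval labels. Let $S_\ell$ be the Shannon entropy of $\ell$ consecutive labels in the empirical process of this word, with $S_0=0$.

**Definition 3.1** (Score and residuals). *The score of $e$ is*
$$R(e)=\max\,\{S_1-(S_m-S_{m-1})\},$$
*where the maximum is over all such partitions. We call $e$ a $k$-residual of $\mathbf x$ for $\pi\in\mathcal L_k$ if its entries are distinct and, for some $(\phi,\theta)\in\Theta_k$ with $\phi/\theta=\pi$,*
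$$\phi(B)x_t=\theta(B)e_t,\qquad k<t\le n .$$

The score depends only on the ranks of $e$. If $\pi_i\in\mathcal L_k$, then $\epsilon_i$ is almost surely a $k$-residual of $\mathbf x_i$ for $\pi_i$. By stationarity, $S_\ell-S_{\ell-1}$ is nonincreasing. Hence for every partition as above,
$$0\le\ell S_1-S_\ell\le\ell R(e),\qquad \ell\le m. \tag{3.1}$$
The middle term is the relative entropy of a block of $\ell$ labels with respect to the product of its marginals.

**Lemma 3.1.** *If $\epsilon\in\mathbb R^n$ has i.i.d. entries with a density, then $\mathbb E e^{nR(\epsilon)}\le(n+1)^{4\log n}$.*

*Proof.* The word is determined by the ranks and by the numbers of entries in the successive intervals. There are at most $(n+1)^m$ choices of these numbers. Fix one. The word is then uniform on a set of at least $(n+1)^{-m}e^{nS_1}$ words.

There are at most $(n+1)^{m^m}$ empirical laws of $m$-blocks. Given one, consider the Markov chain of order $m-1$ with the corresponding transition probabilities and a uniform initial block. It gives mass at least $m^{1-m}e^{-n(S_m-S_{m-1})}$ to every word with this empirical law. So there are at most $m^{m-1}e^{n(S_m-S_{m-1})}$ such words. Summing over all choices,
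$$\mathbb E e^{nR(\epsilon)}\le(n+1)^{2m+m^m}m^{m-1}\le(n+1)^{4m^m}.\qquad∎$$

The next proposition replaces an arbitrary stationary process by an ARMA filter. It assumes neither moments nor finite differential entropies.

**Proposition 3.1.** *Let $\pi,\pi'\in\mathcal L$, and let $a,b$ be stable with $a/b=\pi/\pi'$. Let $(Y,Z)$ be jointly stationary with $a(B)Z=b(B)Y$. Let $g$ be a density and $\mu'$ the law of $Z_0$. If $u=H(Y|g)$ and $v=H(Z|\mu')$ are finite, then some $\rho\in\mathcal L$ satisfies*
$$D(\rho,\pi)\le u,\qquad D(\rho,\pi')\le v .$$

*Proof.* **Step 1: a common past.** Let $c$ be stable, and let $c_j$ be the $j$-th Taylor polynomial of $1/c$. The polynomial $1-c_jc$ has at most $\deg c$ nonzero coefficients, and they tend to zero. Hence every stationary process $V$ satisfies
$$c_j(B)c(B)V_t\to V_t\quad\text{in probability.} \tag{3.2}$$
In particular, $c(B)V=0$ implies $V=0$. We may therefore cancel common factors and assume that $a,b$ are coprime.

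Choose polynomials with $a_1a+b_1b=1$ and put $X=a_1(B)Y+b_1(B)Z$. Then $Y=a(B)X$ and $Z=b(B)X$. By (3.2), the pasts of $X$, $Y$ and $Z$ up to time $0$ generate the same $\sigma$-field, up to null sets.

Let $\nu$ be the conditional law of $(X_1,\dots,X_L)$ given this past. Given the past, the blocks $y=(y_1,\dots,y_L)$ and $z=(z_1,\dots,z_L)$ are affine functions of $x=(x_1,\dots,x_L)$ with determinant $1$. Since $u<\infty$, (F1) shows that $\nu$ is almost surely absolutely continuous. So $\mu'$ has a density $g'$. The probability densities $p(x)=\prod g(y_t)$ and $p'(x)=\prod g'(z_t)$ satisfy
$$\mathbb EK(\nu\|p)=Lu,\qquad \mathbb EK(\nu\|p')=Lv. \tag{3.3}$$

**Step 2: a linear inequality.** We show that for $0<s<1$,
$$su+(1-s)v\ge\chi_s:=\frac12\inf_{\tau\in\mathbb R}\Big[\int\log\big(se^\tau|\pi|^2+(1-s)|\pi'|^2\big)-s\tau\Big]. \tag{3.4}$$
By concavity of the logarithm, $\chi_s\ge0$.

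Let $d\ge1$ bound the degrees of $a$ and $b$, and let $L>2d$. Let $A$ be the set of $x$ whose first $d$ and last $d$ coordinates are at most $M$ in modulus, and for which $g(y_t)\le M$ and $g'(z_t)\le M$ for $t\le d$. By stationarity, $\mathbb E\nu(A)\to1$ as $M\to\infty$, uniformly in $L$.

Let $T_a,T_b$ be the $L\times L$ circulant matrices of convolution with $a,b$. For $t>d$ we have $(T_ax)_t=y_t$ and $(T_bx)_t=z_t$. For $t\le d$ and $x\in A$, both $(T_ax)_t$ and $(T_bx)_t$ lie in an interval $[-M',M']$ that does not depend on $L$. Let $g_t$ and $g'_t$ be the uniform density on this interval for $t\le d$. For $t>d$ let $g_t=g$ and $g_t'=g'$. Then
$$\int_Ap^sp'^{\,1-s}dx\le(2MM')^d\int\prod_{t=1}^Lg_t((T_ax)_t)^s\,g'_t((T_bx)_t)^{1-s}dx .$$
Apply (F3), writing the Gaussian variances as $e^{-\alpha_t}$ and $e^{-\gamma_t}$. The last integral is at most $\exp(-\frac12\inf\Phi)$, where
$$\Phi(\alpha,\gamma)=\log\det\big(sT_a^\top\mathrm{diag}(e^{\alpha})T_a+(1-s)T_b^\top\mathrm{diag}(e^{\gamma})T_b\big)-s\sum\alpha_t-(1-s)\sum\gamma_t .$$

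By the Cauchy–Binet formula, the determinant is a nonnegative combination of exponentials of linear forms. Hence $\Phi$ is convex. It is also invariant under simultaneous cyclic shifts of $\alpha$ and $\gamma$. Averaging over shifts shows that constant vectors suffice in the infimum. Diagonalizing the circulants gives
$$\frac1L\inf\Phi=\inf_\tau\Big[\frac1L\sum_{\zeta^L=1}\log\big(se^\tau|a(\zeta)|^2+(1-s)|b(\zeta)|^2\big)-s\tau\Big].$$
The summands, indexed by $\tau$, are equicontinuous in $\zeta$. So the Riemann sums converge uniformly in $\tau$. Since $a/\pi=b/\pi'\in\mathcal L$, the limit of $L^{-1}\inf\Phi$ is $2\chi_s$. Thus $\int_Ap^sp'^{\,1-s}dx\le e^{-L\chi_s+o(L)}$, with a nonrandom $o(L)$.

By Hölder's inequality, $p^sp'^{\,1-s}$ has total mass at most $1$. The log-sum inequality on $A$ and its complement now gives
$$sK(\nu\|p)+(1-s)K(\nu\|p')\ge\nu(A)\,(L\chi_s-o(L))-\log2 .$$
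Take expectations, use (3.3) and divide by $L$. Letting $L\to\infty$ and then $M\to\infty$ proves (3.4).

**Step 3: choice of $\rho$.** For $0<\lambda<1$ put $s=\lambda\int|\pi|^2/w_\lambda\in(0,1)$. The bracket in (3.4) is convex in $\tau$. Its derivative vanishes when $se^\tau/(1-s)=\lambda/(1-\lambda)$. Evaluating it there and using (2.4),
$$2\chi_s=J(\lambda)+s\log\frac s\lambda+(1-s)\log\frac{1-s}{1-\lambda}=2sD(\rho_\lambda,\pi)+2(1-s)D(\rho_\lambda,\pi').$$
By (3.4), every $\lambda\in(0,1)$ lies in one of the closed sets $\{\lambda:D(\rho_\lambda,\pi)\le u\}$ and $\{\lambda:D(\rho_\lambda,\pi')\le v\}$. The first contains $1$ and the second contains $0$. Since $[0,1]$ is connected, they intersect. ∎

We now pass to finite samples. Heavy tails and free initial values can make residuals arbitrarily large, so the main point is that a bounded score forces tightness.

**Proposition 3.2.** *Fix $k$, a filter $\pi\in\mathcal L_k$ and a density $g$. Along a sequence $n\to\infty$, let $y^n$ and $z^n$ be $k$-residuals of the same vector of $\mathbb R^n$, for $\pi$ and $\pi'_n$ respectively. Suppose that $\pi_n'\to\pi'$, that $R(z^n)\to v<\infty$, and that the empirical process of $y^n$ converges weakly to $Y$ with $H(Y|g)<\infty$. Then some $\rho\in\mathcal L$ satisfies $D(\rho,\pi)\le H(Y|g)$ and $D(\rho,\pi')\le v$.*

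*Proof.* Let $(\phi_n,\theta_n)$ and $(\phi'_n,\theta'_n)$ be the pairs in Definition 3.1, and put $d=2k$. Along a subsequence, $a_n=\phi_n\theta_n'$ and $b_n=\phi_n'\theta_n$ converge to stable polynomials $a,b$ with $a/b=\pi/\pi'$. We have
$$a_n(B)z^n_t=b_n(B)y_t^n,\qquad d<t\le n. \tag{3.5}$$
Let $(Y^n,Z^n)$ be the joint empirical process. We claim that the laws of $Z_0^n$ are tight.

The $d\times d$ companion matrix of $a$ has spectral radius below $1$. Choose $L\ge d$ so that its $L$-th power has $\ell^\infty$ operator norm below $1/2$. Put $W_t=\max_{0\le j<d}|Z^n_{t-j}|$. For large $n$, iterating (3.5) gives, with probability $1-O(1/n)$,
$$W_L\le\tfrac12W_0+\xi_n,\qquad \xi_n=\mathrm{const}\cdot\max_{-d<t\le L}|Y_t^n| .$$
The variables $\xi_n$ are tight.

If the claim fails, then along a subsequence $P(|Z_0^n|>q_n)\ge\beta>0$ with $q_n\to\infty$. For every $q\ge q_n$, stationarity gives
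$$P(W_L\le q<W_0)=P(W_0\le q<W_L)\le P(\xi_n>q_n/2)+O(1/n)=:\eta_n\to0 .$$
Fix an integer $M>2d^2$. The entries of $z^n$ are distinct, so the atoms of $|Z_0^n|$ have mass at most $2/n$. For large $n$ we can therefore split $(q_n,\infty)$ into at most $M$ left-open intervals, each containing $|Z_0^n|$ with probability at most $2/M$. With probability at least $\beta-2M\eta_n\ge\beta/2$, the variables $W_0$ and $W_L$ lie in the same one of these intervals.

Consider the event that $|Z_i^n|$ and $|Z_j^n|$ lie in the same one of these intervals for some $-d<i\le0$ and $L-d<j\le L$. Its probability is at least $\beta/2$. Under the product of the marginals its probability is at most $2d^2/M$. It is determined by the labels of a partition of $\mathbb R$ into at most $2M+1$ intervals. Since $m_n\to\infty$, (3.1) and the log-sum inequality give
$$(L+d)\,v\ge\frac\beta2\log\frac M{2d^2}-\log2 .$$
This is false for large $M$, which proves the claim.

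A subsequence of $(Y^n,Z^n)$ now converges weakly to a stationary pair $(Y,Z)$, and (3.5) gives $a(B)Z=b(B)Y$. Let $\mu'$ be the law of $Z_0$. Inequality (3.1) passes to the limit for every finite interval partition whose endpoints are not atoms of $\mu'$. Refining such partitions gives $K(\mathrm{law}(Z_1,\dots,Z_\ell)\|\mu'^{\otimes\ell})\le\ell v$ for all $\ell$. So $H(Z|\mu')\le v$, and Proposition 3.1 applies. ∎

The algorithm takes as input an *acceptance rule*, which is a condition on a configuration and a vector of $N$ scores. We say that $\boldsymbol\pi'\in\mathcal L_k^N$ *passes at level $k$* if there are $k$-residuals $e_i$ of $\mathbf x_i$ for $\pi_i'$ such that $\boldsymbol\pi'$ and $r=(R(e_i))_{i\le N}$ satisfy the rule. A configuration that passes at one level passes at all higher levels.

---
**Algorithm 1** Rank clustering of ARMA processes

**Require:** $\mathcal D$ and an acceptance rule.

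1. Find the least $k\le n$ at which some configuration passes. If there is none, return a single cluster.
2. Collect the partitions $\mathcal G(\boldsymbol\pi')$ of all configurations that pass at level $k$.
3. Return a collected partition with the fewest clusters, breaking ties in a fixed order.
---

The output is a Borel function of the data, whatever the rule. Indeed, for fixed $(\phi,\theta)$, the solutions $(\mathbf x,e)$ of the residual equations form a linear space whose projection to $\mathbf x$ is onto, hence open. Prescribing the ranks of $e$ is an open condition. So the datasets for which a given partition passes at a given level form a union of open sets.

### 3.2. Error exponents of Algorithm 1

All our lower bounds follow from one change of measure.

**Lemma 3.2.** *Let $\boldsymbol\rho,\boldsymbol\pi,\boldsymbol\pi'\in\mathcal L^N$ and $\delta>0$. Put $u_i=D(\rho_i,\pi_i)$, $v_i=D(\rho_i,\pi_i')$ and $\sigma_i=e^{v_i-u_i}$. Let $P_i,P_i'$ be the laws of $n$ consecutive values of the stationary Gaussian processes with filters $\pi_i,\pi_i'$ and innovation variances $1,\sigma_i^2$. For large $n$ there are probability measures $\nu_i$ with*
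$$P_i\ge e^{-n(u_i+\delta)}\nu_i,\qquad P_i'\ge e^{-n(v_i+\delta)}\nu_i. \tag{3.6}$$
*If $\mathcal G(\boldsymbol\pi)\ne\mathcal G(\boldsymbol\pi')$, then in either setting, for large $n$ and every $f$,*
$$e^{n(\|u\|+N\delta)}P_n^G(f;\boldsymbol\pi,\mathbf 1)+e^{n(\|v\|+N\delta)}P_n^G(f;\boldsymbol\pi',\boldsymbol\sigma)\ge1. \tag{3.7}$$

*Proof.* Let $Q_i$ be the stationary Gaussian law with filter $\rho_i$ and innovation variance $e^{-2u_i}$. Under $Q_i$, the variances of $\pi_i(B)X_t$ and $\pi_i'(B)X_t$ are $1$ and $\sigma_i^2$.

Write each of the three log-likelihoods in terms of its one-step prediction errors. In each model, the finite-past prediction variance tends to the innovation variance. The difference between the finite-past and infinite-past prediction errors tends to zero in $L^2$. This also holds under $Q_i$, because all three spectral densities are bounded above and away from zero. By the ergodic theorem, the average squared standardized prediction error of each model tends to $1$ in $Q_i$-probability. Only the log-variances remain, so
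$$\tfrac1n\log\frac{dQ_i}{dP_i}\to u_i,\qquad \tfrac1n\log\frac{dQ_i}{dP'_i}\to v_i\quad\text{in }Q_i\text{-probability.}$$
Let $\nu_i$ be $Q_i$ conditioned on the event that both quantities are within $\delta/2$ of their limits. This gives (3.6).

Put $\nu=\bigotimes\nu_i$ and $\omega=e^{-n(\|u\|+N\delta)}$. In setting (I) we have $\bigotimes P_i\ge\omega\nu$. In setting (D), the law
$$\omega\nu+(1-\omega)\bigotimes_i\frac{P_i-\omega\nu_i}{1-\omega}$$
has marginals $P_i$ and dominates $\omega\nu$. So the first term of (3.7) is at least $\nu(f\ne\mathcal G(\boldsymbol\pi))$. Likewise the second is at least $\nu(f\ne\mathcal G(\boldsymbol\pi'))$. These two probabilities sum to at least $1$. ∎

**Theorem 3.1** (All attainable exponents). *Fix setting (D) or (I) and a function $E:\mathcal L^N\to[0,\infty]$. Put*
$$\mathcal B(\boldsymbol\pi)=\{\boldsymbol\rho\in\mathcal L^N:\|D(\boldsymbol\rho,\boldsymbol\pi)\|<E(\boldsymbol\pi)\}.$$
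*The following are equivalent.*

1. *Some clustering function attains $E$ in the Gaussian case.*
2. *$\mathcal B(\boldsymbol\pi)\cap\mathcal B(\boldsymbol\pi')=\emptyset$ whenever $\mathcal G(\boldsymbol\pi)\ne\mathcal G(\boldsymbol\pi')$.*
3. *Algorithm 1 with the rule $\|r\|<E(\boldsymbol\pi')$ attains $E$, for all innovation densities.*

*Proof.* Clearly 3 implies 1. Suppose 1 holds and $\boldsymbol\rho$ lies in two balls with different partitions. For small $\delta$, the left side of (3.7) then tends to zero, which is impossible. So 1 implies 2.

Assume 2. Fix $\boldsymbol\pi$ with $E(\boldsymbol\pi)>0$, densities $\mathbf g$, a number $0<u<E(\boldsymbol\pi)$, and $k$ with $\boldsymbol\pi\in\mathcal L_k^N$. It suffices to bound the error probability by $e^{-nu+o(n)}$.

*The true configuration passes.* By Lemma 3.1 and Markov's inequality,
$$P\big(\|(R(\epsilon_i))_i\|>u\big)\le e^{-nu+o(n)} .$$
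Here we use a union bound in (D) and independence in (I). Outside this event, $\boldsymbol\pi$ passes at level $k$.

*No wrong partition passes.* Let $\mathcal K$ be the compact set of tuples of stationary laws $(Y^{(1)},\dots,Y^{(N)})$ with $\|(H(Y^{(i)}|g_i))_i\|\le u$. Metrize weak convergence, and use the maximum metric on tuples. For each $\eta>0$, the tuple of empirical processes of the $\epsilon_i$ is within $\eta$ of $\mathcal K$, except with probability at most $e^{-nu+o(n)}$. In (D) this follows from (F2) and a union bound, because $\mathcal K$ is a product. In (I) apply (F2) to the $\mathbb R^N$-valued innovations, and use the superadditivity of relative entropy with respect to a product measure.

We claim that for some $\eta>0$ and all large $n$, being within $\eta$ of $\mathcal K$ prevents any wrong partition from passing at level $k$. Suppose not. Then along a sequence $n\to\infty$ there are datasets whose tuples converge to a point of $\mathcal K$, and passing configurations $\boldsymbol\pi'_n\in\mathcal L_k^N$ with wrong partitions. Passing implies $E(\boldsymbol\pi_n')>0$. We may assume that $\boldsymbol\pi_n'\to\boldsymbol\pi'$ and $E(\boldsymbol\pi'_n)\to v\in[0,\infty]$.

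If $v=\infty$, then $\boldsymbol\pi\in\mathcal B(\boldsymbol\pi)\cap\mathcal B(\boldsymbol\pi_n')$ for large $n$, contrary to 2. If $v<\infty$, we may assume that the score vectors converge. Proposition 3.2, applied to each series, gives $\boldsymbol\rho$ with
$$\|D(\boldsymbol\rho,\boldsymbol\pi)\|\le u,\qquad\|D(\boldsymbol\rho,\boldsymbol\pi')\|\le v .$$
Write $\psi_i=\pi_i'/\rho_i=\sum_j\psi_{ij}z^j$. For $0<t<1$ put $\rho_{n,i}(z)=\pi'_{n,i}(z)/\psi_i(tz)$, which lies in $\mathcal L$. If $t$ is close to $1$, continuity gives $\boldsymbol\rho_n\in\mathcal B(\boldsymbol\pi)$ for large $n$. Also
$$D(\rho_{n,i},\pi'_{n,i})=\tfrac12\log\sum_jt^{2j}\psi_{ij}^2 .$$
This does not depend on $n$, and it is strictly below $D(\rho_i,\pi_i')$ unless both vanish. So $\|D(\boldsymbol\rho_n,\boldsymbol\pi'_n)\|$ is a constant that is either zero or less than $v$. In both cases $\boldsymbol\rho_n\in\mathcal B(\boldsymbol\pi_n')$ for large $n$, again contrary to 2. The claim follows.

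Outside the two exceptional events, the algorithm stops at a level at most $k$ and returns $\mathcal G(\boldsymbol\pi)$. Both events involve only the innovations, so the bound is uniform over the initial values. ∎

In particular, take any clustering function, such as that of [1], and let $E(\boldsymbol\pi)$ be the infimum of its Gaussian exponents over the variances. Algorithm 1 attains this $E$ at every configuration and for all densities. We now compute the minimax exponent for known $\kappa$.

**Theorem 3.2** (Known number of clusters). *Let $2\le\kappa<N$, and work in setting (D).*

*(a) Run Algorithm 1 with the rule that $\boldsymbol\pi'$ has $\kappa$ clusters and $\max_ir_i<\Delta(\boldsymbol\pi')$. For every configuration $\boldsymbol\pi$ with $\kappa$ clusters and all innovation densities,*
$$P\big(f(\mathcal D)=\mathcal G(\boldsymbol\pi)\big)\ge1-e^{-n\Delta(\boldsymbol\pi)+o(n)} .$$
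*In particular, the algorithm is strongly consistent.*

*(b) Given any $\kappa$ distinct filters and $\delta>0$, there are configurations $\boldsymbol\pi,\boldsymbol\pi'$ with $\kappa$ clusters such that $\boldsymbol\pi$ uses the given filters, $\Delta(\boldsymbol\pi')=\Delta(\boldsymbol\pi)$, and for all large $n$ every clustering function $f$ satisfies*
$$\max\{P_n^G(f;\boldsymbol\pi,\mathbf1),\,P_n^G(f;\boldsymbol\pi',\mathbf1)\}\ge e^{-n(\Delta(\boldsymbol\pi)+\delta)} .$$

*Proof.* (a) Let $E=\Delta$ on configurations with $\kappa$ clusters and $E=0$ elsewhere. We check condition 2 of Theorem 3.1. Let $\boldsymbol\pi,\boldsymbol\pi'$ have different partitions with $\kappa$ clusters each. Write $h_i'=h_{\pi_i'}$ and $T=\max_iC(h_i-h_i')$.

Neither partition refines the other. So there are $i,j$ with $\pi_i'=\pi_j'$ and $\pi_i\ne\pi_j$. Since $C$ is convex and even,
$$\Delta(\boldsymbol\pi)\le C\Big(\frac{(h_i-h_i')+(h_j'-h_j)}2\Big)\le T .$$
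By symmetry, $\Delta(\boldsymbol\pi')\le T$. By Lemma 2.1, a common point of the two balls would give $T<\max\{\Delta(\boldsymbol\pi),\Delta(\boldsymbol\pi')\}$. So the balls are disjoint.

(b) Since $N>\kappa$, we can choose $\boldsymbol\pi$ so that $\pi_1=\pi_2$ and the pair $\pi_2,\pi_3$ attains the minimum in $\Delta(\boldsymbol\pi)$. The function $\pi_3/\pi_2$ has an analytic square root near the closed disc, equal to $1$ at $0$. Let $\psi$ be a Taylor polynomial of this root. If its degree is large, then $\psi$ is stable and $h_\psi$ is uniformly close to $(h_3-h_2)/2$.

Put $\pi_1'=\pi_3/\psi$ and $\pi_i'=\pi_i/\psi$ for $i\ge2$. This changes the partition. It preserves the ratios of the $\kappa$ filters, and hence preserves $\Delta$. Every $h_i-h_i'$ is uniformly close to $\pm(h_3-h_2)/2$. By (2.2), we may assume $C(h_i-h_i')\le\Delta(\boldsymbol\pi)+\delta/2$ for all $i$.

Lemma 2.1 gives $\rho_i$ with $D(\rho_i,\pi_i)=D(\rho_i,\pi'_i)=C(h_i-h_i')$. Then $\boldsymbol\sigma=\mathbf1$ in Lemma 3.2. Inequality (3.7), with $\delta/(4N)$ in place of $\delta$, completes the proof. ∎

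Part (b) uses dependence between the series. With independent series and large clusters, one can do almost as well as if the filters were known.

**Corollary 3.1.** *In setting (I) with known $\kappa\ge2$, Algorithm 1 with a suitable rule attains an exponent of at least*
$$\Gamma(\boldsymbol\pi)-\operatorname{arccosh}\big(e^{4\Gamma(\boldsymbol\pi)/M}\big),$$
*where $M$ is the smallest cluster size. If $N>\kappa$, no clustering function has an exponent above $\Gamma$ for all assignments of $\kappa$ given filters, even with standard Gaussian innovations.*

*Proof.* For $\boldsymbol\pi$ with $\kappa$ clusters, let $E(\boldsymbol\pi)$ be the infimum of
$$T=\max\{\|D(\boldsymbol\rho,\boldsymbol\pi)\|,\|D(\boldsymbol\rho,\boldsymbol\pi')\|\}$$
over all $\boldsymbol\rho$ and all $\boldsymbol\pi'$ with $\kappa$ clusters and a different partition. Put $E=0$ elsewhere. Condition 2 of Theorem 3.1 holds by construction.

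To bound $E$ from below, we may assume $T<\Gamma=\Gamma(\boldsymbol\pi)$. Lemma 2.1 gives $\sum_iC(h_i-h_i')\le2\Gamma$. So each true cluster has a representative $i$ with $C(h_i-h_i')\le2\Gamma/M$. By (2.2), it satisfies $\frac12\int|h_i-h_i'|\le\operatorname{arccosh}(e^{4\Gamma/M})$.

If the $\boldsymbol\pi'$-cluster of every representative lay inside its true cluster, the two partitions would coincide. So $\pi_j'=\pi_i'$ and $\pi_j\ne\pi_i$ for some representative $i$ and some $j$. Then
$$T\ge C(h_j-h_j')=C(h_j-h'_i)\ge\Gamma-\tfrac12\int|h_i-h_i'| .$$

For the last assertion, take two assignments that differ only in giving one series one or the other filter of a pair attaining $\Gamma$. Apply (3.7), with $\rho_i$ from Lemma 2.1 for that series and $\rho_i=\pi_i$ for the others. ∎

### 3.3. Unknown number of clusters and growing datasets

If $\kappa$ is unknown and $N\ge2$, no attainable $E$ is positive everywhere. Indeed, suppose $\pi_1=\pi_2$ and $E(\boldsymbol\pi)>0$. A small perturbation $\boldsymbol\pi'$ with $\pi'_1\neq\pi'_2$ lies in $\mathcal B(\boldsymbol\pi)$, so Theorem 3.1 forces $E(\boldsymbol\pi')=0$. Strong consistency remains possible, even for exponentially many series.

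**Theorem 3.3** (Sharp threshold). *Fix $\kappa$ distinct filters, with constant $\Gamma$, and let $N=N_n$. Suppose that each cluster has at least $\alpha N$ members, for a fixed $\alpha>0$.*

*(a) Suppose that $\limsup n^{-1}\log N<\Gamma$ and that, up to scale, the innovation densities belong to a fixed finite set. Run Algorithm 1 with the rule*
$$\max_ir_i<\Gamma(\boldsymbol\pi')\quad\text{and}\quad\#\{i:r_i>n^{-1/2}\}\le N/n .$$
*This rule uses no knowledge of $\kappa$, $\alpha$, the orders or the densities. In setting (D), the error probability is at most $e^{-\sqrt n/2}$ for large $n$. In particular, for fixed $N$ the algorithm is strongly consistent for every configuration and all densities.*

*(b) Suppose that $\kappa\ge2$ and $\liminf n^{-1}\log N>\Gamma$. Assign the filters uniformly at random subject to the cluster sizes. Given the assignment, let the series be independent and stationary with standard Gaussian innovations. Then the success probability of every clustering function tends to zero.*

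*Proof.* (a) Choose $u$ with $\limsup n^{-1}\log N<u<\Gamma$. Let $k$ be the least index for which $\mathcal L_k$ contains all true filters. Measure the distance between filters by $\sup|h_\pi-h_{\pi'}|$. We use the following observation.

$(*)$ Let $\pi$ be a true filter, let $\mathcal M\subset\mathcal L_k$ be compact, and let $u',v'\ge0$. Suppose that no $\rho\in\mathcal L$ and $\pi'\in\mathcal M$ satisfy both $D(\rho,\pi)\le u'$ and $D(\rho,\pi')\le v'$. Then, except with probability at most $e^{-nu'+o(n)}$, a series with filter $\pi$ has no $k$-residual of score at most $v'$ for a filter in $\mathcal M$.

Indeed, by Proposition 3.2 and compactness, no such residual exists for large $n$ if the empirical process of the innovations lies in a small fixed neighbourhood of $\{H(\cdot|g)\le u'\}$. Now apply (F2). The bound is uniform over the series, because scores are scale invariant and there are finitely many filters and density shapes.

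Choose $\eta>0$ so small that the following hold.

- The true filters are more than $2\eta$ apart.
- If $k>1$, some true filter is more than $\eta$ away from $\mathcal L_{k-1}$.
- For every ordered pair of distinct true filters, $\lambda e^{2u}+(1-\lambda)e^{2\Gamma+2\eta}<e^{2\Gamma-\eta}$, where $\lambda\in(0,1)$ maximizes the function $J$ of that pair.

Call a series *misleading* if it has a $k$-residual of score at most $n^{-1/2}$ for a filter at distance at least $\eta$ from its own filter $\pi$. On this compact set of filters $\pi'$, the quantity $C(h_\pi-h_{\pi'})$ is bounded away from zero. By Lemma 2.1 and $(*)$ with small $u'=v'>0$, a series is misleading with exponentially small probability. By Markov's inequality, at most $N/n$ series are misleading, except with exponentially small probability.

Call a series *confusable* if it has a $k$-residual of score at most $\Gamma+\eta$ for a filter within $\eta$ of a different true filter. Moving one filter by $\eta$ changes $J$ by at most $\eta$. So (2.3) and the third condition on $\eta$ allow us to apply $(*)$ with $u'=u$ and $v'=\Gamma+\eta$. The probability that some series is confusable is at most $Ne^{-nu+o(n)}$.

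By Lemma 3.1 and Markov's inequality, the true configuration fails to pass at level $k$ with probability at most
$$(n+1)^{4\log n}\big(Ne^{-nu}+ne^{-\sqrt n}\big).$$
For large $n$, these three exceptional probabilities sum to at most $e^{-\sqrt n/2}$.

Suppose that none of the three events occurs, and let $\boldsymbol\pi'$ pass at a level at most $k$. For large $n$ we have $\alpha N>2N/n$. So each true cluster contains a series that is not misleading and has $r_i\le n^{-1/2}$. Hence $\boldsymbol\pi'$ contains a filter within $\eta$ of each true filter. Its level must therefore be $k$, and it has at least $\kappa$ clusters.

Since the true configuration passes, the output comes from a configuration $\boldsymbol\pi'$ with exactly $\kappa$ filters, one near each true filter. By (2.2), $\Gamma(\boldsymbol\pi')\le\Gamma+\eta$. A wrongly assigned series would therefore be confusable. So the output is correct.

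(b) Choose $\delta>0$ such that $\omega=e^{-n(\Gamma+\delta)}$ satisfies $N\omega\to\infty$. By Lemma 2.1 and (3.6), the Gaussian laws of a pair of filters attaining $\Gamma$ both dominate $\omega\nu$ for one probability measure $\nu$.

Generate each series of these two clusters as follows. With probability $\omega$, mark it and draw it from $\nu$. Otherwise draw it from the normalized remainder of its law. The numbers $N_1,N_2$ of marked series in the two clusters tend to infinity in probability.

Condition on the data, the set of marked series and the labels of all unmarked series. The labels of the marked series are then uniform over $\binom{N_1+N_2}{N_1}$ arrangements. At most two arrangements give any one partition. The conditional success probability thus tends to zero in probability, and bounded convergence completes the proof. ∎
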